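# A short proof of strong convergence of general iterative methods for continuous monotone and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung (2015) proved strong convergence of an implicit and an explicit iterative method for a continuous monotone mapping and a continuous pseudocontractive self-mapping on a closed subspace of a real Hilbert space. It is assumed there that the variational inequality for the first mapping has a solution fixed by the second, and that the resolvent parameters stay away from zero. In the same setting we give a short, self-contained proof of both theorems, including the identification of the limit as the solution of an optimization problem. Both follow from one estimate: a step with small parameter $t$ either ends close to the solution or shrinks the distance to it by a factor $1-ct$, where $c>0$ is fixed. The proof needs no a priori bound on the iterates, no asymptotic regularity and no lemma on recursive inequalities. The step sizes of the explicit method need only tend to zero and have a divergent sum, and two of Jung's control conditions are dropped.

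**MSC:** 47H05; 47H09; 47H10; 47J20; 47J25

**Keywords:** general iterative method; monotone mapping; pseudocontractive mapping; resolvent; variational inequality; strong convergence

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathrm{Fix}(S)$ is the fixed point set of a mapping $S$. One calls $F:C\to H$ *monotone* when $\langle x-y,Fx-Fy\rangle\ge0$ for all $x,y\in C$. The associated variational inequality has the solution set

$$\mathrm{VI}(C,F)=\{p\in C:\langle y-p,Fp\rangle\ge0,\ \forall y\in C\}.$$

One calls $T:C\to C$ *pseudocontractive* when

$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.$$

For continuous mappings $F$ and $T$ of these two types, put $\Omega=\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$. We are concerned with the problem

$$\min_{x\in\Omega}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.1}$$

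in which $A$ is a strongly positive bounded self-adjoint operator and $h'=\gamma f$ for a contraction $f$. The exact hypotheses are listed in Section 3.

Iterative methods for such problems descend from the implicit method of Browder [1] and the explicit method of Halpern [2]. Moudafi [3] brought in the contraction $f$, and in 2006 Marino and Xu [4] combined it with the operator $A$, for a single nonexpansive mapping. In 2015, using resolvents $F_r$ and $T_r$ taken from Zegeye [5], Jung [6] studied the methods

$$x_t=t(u+\gamma fx_t)+\bigl(I-t(I+\mu A)\bigr)T_{r_t}F_{r_t}x_t\tag{1.2}$$

and

$$x_{n+1}=\alpha_n(u+\gamma fx_n)+\bigl(I-\alpha_n(I+\mu A)\bigr)T_{r_n}F_{r_n}x_n\tag{1.3}$$

on a closed subspace $C$. According to [6, Theorems 3.1 and 3.2], both converge strongly to the solution of (1.1) when $\Omega\neq\emptyset$. The first theorem assumes $\liminf_{t\to0}r_t>0$. The second assumes $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\liminf r_n>0$, and also

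$$|\alpha_{n+1}-\alpha_n|\le o(\alpha_{n+1})+\sigma_n\ \text{ with }\sum\sigma_n<\infty,\qquad\sum|r_{n+1}-r_n|<\infty.\tag{1.4}$$

The two methods are analyzed one after the other. The explicit one takes seven steps, which use an estimate for the dependence of the resolvents on $r$, the asymptotic regularity $x_{n+1}-x_n\to0$, and two applications of Xu's lemma [7].

Shorter routes are known for closely related iterations. Conditions like (1.4) can be avoided for strongly nonexpansive or strongly quasinonexpansive mappings with a suitable closedness property; see Hirstoaga [8], Aoyama and Kimura [9], and Aoyama and Kohsaka [10]. A standard device, due to Maingé [11] and recast by Saejung and Yotkaew [12], is to examine only the indices at which the error fails to decrease. The shortest complete argument of this kind that we know, and the closest to ours, is that of Sulaver [13, Lemmas 2.1–2.3 and Theorem 3.1]. It treats a viscosity iteration in which a resolvent is followed by a fixed mapping. It first bounds the orbit, then derives a recursion for the squared error with a dissipation term, then proves a convergence lemma for such recursions, and finally checks the hypothesis of that lemma by weak compactness.

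In this paper we show that the weak compactness argument, applied to a single step from an arbitrary point, makes the other three stages unnecessary. If $Q_{t,r}$ denotes one step and $q$ the solution, we prove that for $\varepsilon>0$, small $t$, and $r$ bounded away from zero,

$$\|Q_{t,r}x-q\|\le\max\{\varepsilon,\ (1-ct)\|x-q\|\},\quad\forall x\in C.$$

Each of Jung's theorems follows in a few lines, without (1.4). The reason is that a step violating this estimate satisfies, up to a factor $2$, the classical inequality for the *implicit* method (see [4] and [6, (3.21)]). The explicit theorem therefore costs no more than the implicit one.

## 2 Preliminaries and lemmas

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence. The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies, for $z\in K$,

$$z=P_Kx\iff\langle x-z,z-y\rangle\ge0,\quad\forall y\in K.\tag{2.1}$$

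Besides (2.1) and Banach's contraction principle, we use only the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. Consequently a proper, coercive, lower semicontinuous convex function on a closed convex set attains its minimum. The norm of a bounded self-adjoint operator $L$ is $\sup_{\|x\|\le1}|\langle Lx,x\rangle|$.

The lemmas of this section are classical and go back in substance to Minty [14]. We prove them so that nothing is imported from [5] or [6]. In all of them, $M:C\to H$ is continuous and monotone.

**Lemma 2.1** *A point $p\in C$ lies in $\mathrm{VI}(C,M)$ if and only if $\langle y-p,My\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,M)$ is closed and convex.*

*Proof* Necessity follows from $\langle y-p,My\rangle\ge\langle y-p,Mp\rangle$. For sufficiency, replace $y$ by $p+s(y-p)$, divide by $s$, and let $s\downarrow0$. The last assertion holds because each of the inequalities is continuous and affine in $p$. □

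The next lemma serves only to make the methods well defined. Its proof adapts the argument of Simons and Zălinescu [15], based on Fitzpatrick's function [16]; see also [17, Section 21.1].

**Lemma 2.2** *Given $r>0$ and $x\in H$, some $z\in C$ satisfies*

$$\langle y-z,\ rMz+z-x\rangle\ge0,\quad\forall y\in C.\tag{2.2}$$

*Proof* Replacing $M$ by $rM-x$, we may take $r=1$ and $x=0$. On $C\times H$ let

$$\Phi(z,w)=\langle z,w\rangle-\inf_{v\in C}\langle z-v,w-Mv\rangle=\sup_{v\in C}\bigl\{\langle z,Mv\rangle+\langle v,w-Mv\rangle\bigr\}.$$

Taking $v=z$ shows that $\Phi(z,w)\ge\langle z,w\rangle$. Let $\Gamma$ be the set of pairs where equality holds. By monotonicity, $(y,My)\in\Gamma$ for all $y\in C$. Since $\Phi$ is a supremum of continuous affine functions, $\Phi(z,w)+\frac12\|z\|^2+\frac12\|w\|^2$ is proper, convex, lower semicontinuous and coercive. Let $(z,w)$ minimize it. Moving from $(z,w)$ towards $(y,y^*)\in\Gamma$ and using the convexity of $\Phi$, we get

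$$\langle y,y^*\rangle-\Phi(z,w)+\langle z,y-z\rangle+\langle w,y^*-w\rangle\ge0.$$

As $\Phi(z,w)\ge\langle z,w\rangle$, this gives

$$\langle y+w,\ y^*+z\rangle\ge\|z+w\|^2,\quad\forall(y,y^*)\in\Gamma.\tag{2.3}$$

For $y=P_C(-w)$ and $\lambda>0$, the pair $(y,My-\lambda(y+w))$ lies in $\Gamma$ by (2.1) and monotonicity. Insert it in (2.3). Letting $\lambda\to\infty$ forces $y+w=0$, and then $z+w=0$. Now (2.3) yields $\langle y-z,My+z\rangle\ge0$ for every $y\in C$, and Lemma 2.1 for the mapping $y\mapsto My+z$ gives (2.2). □

**Lemma 2.3** *The point $z$ in (2.2) is unique. Denoting it by $J_r^Mx$, we have:*

(i) *$J_r^M:H\to C$ is nonexpansive;*

(ii) *if $p\in\mathrm{VI}(C,M)$, then $J_r^Mp=p$ and*

$$\|x-J_r^Mx\|^2\le\|x-p\|^2-\|J_r^Mx-p\|^2,\quad\forall x\in H;$$

(iii) *if $z_j=J_{r_j}^Mx_j\rightharpoonup p$ and $(x_j-z_j)/r_j\to0$, then $p\in\mathrm{VI}(C,M)$.*

*Proof* Let $z,z'$ solve (2.2) for $x,x'$. Test each inequality at the other solution and add. By monotonicity,

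$$\|z-z'\|^2\le\langle z-z',x-x'\rangle.$$

This proves uniqueness and (i). In (ii) we may take $x'=z'=p$. Then $\langle z-p,x-z\rangle\ge0$, and it remains to expand $\|(x-z)+(z-p)\|^2$. In (iii) we have $p\in C$, and for $y\in C$,

$$\langle y-z_j,My\rangle\ge\langle y-z_j,Mz_j\rangle\ge\langle y-z_j,(x_j-z_j)/r_j\rangle\to0.$$

Thus $\langle y-p,My\rangle\ge0$, and Lemma 2.1 applies. □

## 3 Main results

Our standing hypotheses are those of [6]:

- $C$ is a closed linear subspace of $H$, and $u\in C$;
- $A:C\to C$ is linear, bounded and self-adjoint, with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ for some $\overline\gamma>0$;
- $f:C\to C$ is Lipschitz with constant $k\in(0,1)$;
- $\mu\ge0$ and $0<\gamma k<1+\mu\overline\gamma$;
- $F:C\to H$ is continuous and monotone, and $T:C\to C$ is continuous and pseudocontractive;
- $\Omega=\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$ is nonempty.

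Statements about (1.1) presuppose a potential $h$ with $h'=\gamma f$. The other statements do not need one. We leave aside the trivial case $C=\{0\}$, so that $\overline\gamma\le\|A\|$.

Expanding the square in the definition of pseudocontractivity shows that $I-T$ is monotone. Testing with $y=Tp$ shows that $\mathrm{VI}(C,I-T)=\mathrm{Fix}(T)$. Hence $\Omega$ is closed and convex by Lemma 2.1. The resolvents of [6] are

$$F_r=J_r^F,\qquad T_r=J_r^{I-T}.$$

Indeed, they are defined there by the inequalities $\langle y-z,Fz\rangle+\frac1r\langle y-z,z-x\rangle\ge0$ and $\langle y-z,Tz\rangle-\frac1r\langle y-z,(1+r)z-x\rangle\le0$ for all $y\in C$, which are rearrangements of (2.2).

Put

$$B=I+\mu A,\qquad Gx=Bx-\gamma fx-u,\qquad c=\frac{1+\mu\overline\gamma-\gamma k}{2},\qquad t_0=\frac1{1+\mu\|A\|},$$

so that $0<ct_0<\frac12$. For $t\ge0$ and $r>0$, define $Q_{t,r}:C\to C$ by

$$Q_{t,r}x=t(u+\gamma fx)+(I-tB)T_rF_rx.$$

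If $0\le t\le t_0$, then $0\le\langle(I-tB)x,x\rangle\le(1-t(1+\mu\overline\gamma))\|x\|^2$ on $C$, so $\|I-tB\|\le1-t(1+\mu\overline\gamma)$. Since $T_rF_r$ is nonexpansive and fixes every point of $\Omega$, for these $t$ we have

$$\|Q_{t,r}x-Q_{t,r}y\|\le(1-2ct)\|x-y\|\quad(x,y\in C),\qquad Q_{t,r}p=p-tGp\quad(p\in\Omega).\tag{3.1}$$

We begin by identifying the limit.

**Proposition 3.1** *Exactly one $q\in\Omega$ satisfies*

$$\langle Gq,p-q\rangle\ge0,\quad\forall p\in\Omega.\tag{3.2}$$

*It is the only solution of (1.1).*

*Proof* By (2.1) and (3.1), a point $q\in\Omega$ satisfies (3.2) exactly when it is fixed by the contraction $P_\Omega Q_{t_0,1}:\Omega\to\Omega$. This gives existence and uniqueness.

The objective $g$ in (1.1) has gradient $G$, and $\langle Gx-Gy,x-y\rangle\ge2c\|x-y\|^2$ by the hypotheses on $A$ and $f$. So for $p\in\Omega$,

$$g(p)-g(q)=\int_0^1\langle G(q+s(p-q)),p-q\rangle\,ds\ge\langle Gq,p-q\rangle+c\|p-q\|^2\ge c\|p-q\|^2.\qquad\square$$

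Inequality (3.2) is the variational inequality (3.18) of [6], and $q$ denotes its solution from now on. The following estimate is the core of the paper.

**Proposition 3.2** *For all $\varepsilon,b>0$ there is $\delta\in(0,t_0]$ such that*

$$\|Q_{t,r}x-q\|\le\max\{\varepsilon,\ (1-ct)\|x-q\|\}\tag{3.3}$$

*whenever $0\le t\le\delta$, $r\ge b$ and $x\in C$.*

*Proof* Otherwise there are $t_j\to0$ in $[0,t_0]$, $r_j\ge b$ and $x_j\in C$ such that $y_j=Q_{t_j,r_j}x_j$ satisfies

$$\|y_j-q\|>\varepsilon,\qquad\|y_j-q\|>(1-ct_j)\|x_j-q\|.\tag{3.4}$$

By (3.1), the inequality $1-2ct_j\le(1-ct_j)^2$, and (3.4),

$$\|y_j-q+t_jGq\|\le(1-ct_j)^2\|x_j-q\|<(1-ct_j)\|y_j-q\|.$$

In particular $t_j>0$. The Cauchy–Schwarz inequality gives $\langle y_j-q+t_jGq,\ y_j-q\rangle\le(1-ct_j)\|y_j-q\|^2$, that is,

$$c\|y_j-q\|^2\le\langle Gq,q-y_j\rangle.\tag{3.5}$$

Hence $\{y_j\}$ is bounded. By (3.4) so is $\{x_j\}$, and by Lemma 2.3(ii) so are $z_j=F_{r_j}x_j$ and $w_j=T_{r_j}z_j$. Therefore $y_j-w_j=t_j(u+\gamma fx_j-Bw_j)=O(t_j)$. Applying Lemma 2.3(ii) to each resolvent, and then (3.4), we obtain

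$$\begin{aligned}\|x_j-z_j\|^2+\|z_j-w_j\|^2&\le\|x_j-q\|^2-\|w_j-q\|^2\\&\le(1-ct_j)^{-2}\|y_j-q\|^2-\|w_j-q\|^2=O(t_j).\end{aligned}\tag{3.6}$$

Pass to a subsequence with $y_j\rightharpoonup p$. Then $w_j\rightharpoonup p$ and $z_j\rightharpoonup p$ as well. Since $r_j\ge b$, (3.6) and Lemma 2.3(iii), applied to $F$ and to $I-T$, show that $p\in\Omega$. Now (3.4), (3.5) and (3.2) give

$$c\varepsilon^2\le\langle Gq,q-p\rangle\le0,$$

a contradiction. □

The implicit method (1.2) reads $x_t=Q_{t,r_t}x_t$. By (3.1), it determines a unique $x_t\in C$ for each $t\in(0,t_0)$.

**Theorem 3.1** *Under the standing hypotheses, let $r_t>0$ and $\liminf_{t\to0}r_t>0$. As $t\to0$, the net (1.2) converges in norm to $q$, the unique solution of (3.2) and of (1.1).*

*Proof* Fix $\varepsilon>0$ and $0<b<\liminf_{t\to0}r_t$. For all small $t>0$, (3.3) gives

$$\|x_t-q\|\le\max\{\varepsilon,\ (1-ct)\|x_t-q\|\}.$$

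Since $1-ct<1$, this forces $\|x_t-q\|\le\varepsilon$. □

The explicit method (1.3) reads $x_{n+1}=Q_{\alpha_n,r_n}x_n$. We start it in $C$, the domain of $f$. In [6] any $x_0\in H$ is allowed. This is covered too: whatever value in $C$ is assigned to $fx_0$, we have $x_1\in C$ and may start from there.

**Theorem 3.2** *Under the standing hypotheses, let $\alpha_n\in[0,1]$ and $r_n>0$ satisfy*

$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad\liminf_{n\to\infty}r_n>0.$$

*For every starting point, the sequence (1.3) converges in norm to $q$, the unique solution of (3.2) and of (1.1).*

*Proof* Fix $\varepsilon>0$ and $0<b<\liminf r_n$, and take $\delta$ from Proposition 3.2. Choose $N$ so that $\alpha_n\le\delta$ and $r_n\ge b$ for $n\ge N$. Iterating (3.3) gives

$$\|x_n-q\|\le\max\Bigl\{\varepsilon,\ \|x_N-q\|\prod_{i=N}^{n-1}(1-c\alpha_i)\Bigr\},\quad\forall n>N.$$

The product is at most $\exp(-c\sum_{i=N}^{n-1}\alpha_i)$, which tends to $0$. Hence $\|x_n-q\|\le\varepsilon$ for all large $n$. □

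When $\mu=0$, $u=0$ and $f\equiv0$, we have $G=I$, and (3.2) says that $q=P_\Omega0$. This gives the following special case.

**Corollary 3.1** *With $C$, $F$, $T$ and the parameters as in Theorems 3.1 and 3.2, the net $x_t=(1-t)T_{r_t}F_{r_t}x_t$ and the sequence $x_{n+1}=(1-\alpha_n)T_{r_n}F_{r_n}x_n$ converge in norm to the element of $\Omega$ of least norm.*

**Remark 3.1** (1) Theorem 3.1 is Theorem 3.1 of [6], and Theorem 3.2 is Theorem 3.2 of [6] with (1.4) deleted. The remaining corollaries of [6] are the cases $T=I$, $F=0$ and $C=H$. In view of [8–13], the redundancy of (1.4) is to be expected. What we contribute is the uniform estimate (3.3) and the common proof it provides.

(2) Linearity of $C$ is needed only because $A$ and $f$ are defined on $C$. If they are given on all of $H$ with the same properties, the proofs apply to any nonempty closed convex $C$, with $Q_{t,r}$ regarded as a self-mapping of $H$.

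(3) The bound $r_j\ge b$ was used only to pass from (3.6) to $(x_j-z_j)/r_j\to0$ and $(z_j-w_j)/r_j\to0$. For this, $t_j/r_j^2\to0$ is enough. So for a suitable $\delta=\delta(\varepsilon)$, (3.3) holds whenever $0\le t\le\delta\min\{1,r^2\}$. The lower bounds on $r_t$ and $r_n$ in the two theorems can therefore be relaxed to $t/r_t^2\to0$ and $\alpha_n/r_n^2\to0$. This quadratic scale was obtained by Sulaver [13], who also showed that it is sharp for the iteration considered there.

## References

1. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
2. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
4. Marino, G, Xu, HK: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43-52 (2006)
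5. Zegeye, H: An iterative approximation method for a common fixed point of two pseudocontractive mappings. ISRN Math. Anal. **2011**, Article ID 621901 (2011)
6. Jung, JS: General iterative methods for monotone mappings and pseudocontractive mappings related to optimization problems. Fixed Point Theory Appl. **2015**, Article ID 202 (2015)
7. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
8. Hirstoaga, SA: Iterative selection methods for common fixed point problems. J. Math. Anal. Appl. **324**, 1020-1035 (2006)
9. Aoyama, K, Kimura, Y: Strong convergence theorems for strongly nonexpansive sequences. Appl. Math. Comput. **217**, 7537-7545 (2011)
10. Aoyama, K, Kohsaka, F: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, Article ID 17 (2014)
11. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
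12. Saejung, S, Yotkaew, P: Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal. **75**, 742-750 (2012)
13. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
14. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
15. Simons, S, Zălinescu, C: A new proof for Rockafellar's characterization of maximal monotone operators. Proc. Am. Math. Soc. **132**, 2969-2972 (2004)
16. Fitzpatrick, S: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59-65 (1988)
17. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
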